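\documentclass[journal, twocolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{\huge A Simple Proof of the Minimum Communication Cost\\ of PUT-Optimal Resolutions via a Balanced Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider locally private estimation of a distribution on $v$ symbols when each client shares randomness with the server.
Nam, Park, and Lee (2023) proved that the optimal subset selection scheme, with subset size $k^*$, has a resolution whose communication cost is $\log (v/\gcd(v,k^*))$ bits, and that no resolution of a block design scheme with the optimal privacy-utility trade-off (PUT) costs less.
Their proof invokes Baranyai's theorem.

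We prove the same theorem directly.
The idea is to order the blocks instead of partitioning them.
In an order that minimizes the sum of the squared running counts of the symbols, any two counts always stay within one of each other.
The reason is that two pairings of a finite set form cycles of even length.
Cutting this order into equal pieces gives the resolution.
The proof needs no induction, network flow, or graph orientation.
\end{abstract}

\section{Introduction}
Under local differential privacy (LDP), each client randomizes its data before releasing it \cite{kasi11,duchi13}.
Stronger randomization causes a larger estimation error, and this relation is known as the privacy-utility trade-off (PUT).
For discrete distribution estimation, the optimal PUT is attained by the subset selection (SS) scheme \cite{ye18,ye19}, in which a client reports a random $k$-subset of the $v$ input symbols.
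Such a report takes $\log\binom{v}{k}$ bits.
The work \cite{park24} observed that any block design with the same $(v,k)$ gives the same error, which shortens the report whenever a small design exists.

Nam, Park, and Lee \cite{nam23} used shared randomness to shorten the report to at most $\log v$ bits for all parameters.
They partition the blocks into classes that cover the symbols evenly.
The shared randomness picks a class, and the client names a block inside it.
Their main theorem \cite[Thm.~9]{nam23} determines the least communication cost of a PUT-optimal scheme of this kind.
Its converse part is a divisibility argument.
Its achievability part requires a partition of all $k$-subsets into such classes of size $v/\gcd(v,k)$, which they obtain from Baranyai's theorem \cite{baranyai75}.

We know of two approaches to Baranyai's theorem.
The classical one \cite{baranyai75,brouwer79,vanlint01} adds one symbol at a time and finds an integral flow at each step.
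The other, which is the simplest that we know, is due to Bryant \cite{bryant16}.
It starts from an arbitrary partition and repeatedly evens out two symbols by exchanging blocks that differ only in these symbols.
The exchanges are selected by orienting an auxiliary multigraph on the classes.

In this paper, we prove \cite[Thm.~9]{nam23} in full from one short lemma: the $k$-subsets can be listed so that, in every initial segment, the numbers of occurrences of any two symbols differ by at most one.
We use the same exchange of blocks as \cite{bryant16}.
We also borrow the device of pairing consecutive positions and coloring even cycles, familiar from the discrepancy of two permutations (see \cite{spencer94}).
Our contribution is to apply them to an extremal \emph{ordering} of the blocks.
The classes then play no role in the balancing argument, and the multigraph and its orientation are no longer needed.

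Sections~\ref{sec:form}--\ref{sec:res} recall the model, block design schemes, and their resolutions.
Section~\ref{sec:SS} contains the theorem, its proof, and a comparison with the earlier proofs.
Section~\ref{sec:conc} gives closing remarks.

\section{Problem Formulation}\label{sec:form}
\subsection{Notations}
We put $[a:b]=\{a,a+1,\ldots,b\}$.
The logarithms $\log$ and $\ln$ have bases $2$ and $e$.
An integer $v\geq 2$ and a privacy budget $\epsilon>0$ are fixed throughout.

\subsection{System model}
The model is that of \cite{nam23}.
Each of $n$ clients holds an independent sample $X_i$ from an unknown distribution $P_X$ on $\mathcal{X}=[1:v]$.
Client $i$ and the server both see $U_i\sim P_U$, drawn independently of everything else.
The client releases $Y_i\sim Q(\cdot|U_i,X_i)$.
All alphabets are finite.
The mechanism $(P_U,Q)$ is \textbf{$\epsilon$-LDP} if
\begin{equation}
    \forall u,y,x,x',\quad Q(y|u,x)\leq e^\epsilon Q(y|u,x').
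\end{equation}
A \textbf{scheme} consists of such a mechanism and an estimator $\hat{P}_n$ computed from the pairs $(U_i,Y_i)$.
Its \textbf{estimation loss} is $\sup_{P_X}\mathbb{E}\|P_X-\hat{P}_n\|_2^2$, and $M_n(v,\epsilon)$ denotes the infimum of the loss over all schemes.
Its \textbf{communication cost} is
\begin{equation}
    C(P_U,Q)=\sum_u P_U(u)\log|\mathcal{Y}_u|,
\end{equation}
where $\mathcal{Y}_u$ is the set of outputs that can occur when $U_i=u$.

\section{Preliminaries}\label{sec:pre}
\subsection{Block design}
\begin{definition}
    Let $v>k>0$ and $b>r>\lambda\geq 0$.
    A \textbf{block design} consists of $\mathcal{X}$, a set $\mathcal{Z}$ of $b$ blocks, and an incidence relation under which every block is incident with $k$ symbols, every symbol with $r$ blocks, and every two distinct symbols with $\lambda$ common blocks.
    The set of blocks incident with $x$ is denoted by $\mathcal{I}_x$.
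\end{definition}
In the \textbf{$(v,k)$-complete block design}, the blocks are all the $k$-subsets of $\mathcal{X}$, each taken once, and incidence is membership.

\begin{definition}
    A non-empty set $\mathcal{C}\subset\mathcal{Z}$ is a \textbf{resolution class} if $|\mathcal{I}_x\cap\mathcal{C}|$ has the same value $\alpha(\mathcal{C})$ for all $x\in\mathcal{X}$.
    A \textbf{resolution} is a partition of $\mathcal{Z}$ into resolution classes.
\end{definition}
Counting the incidences of a resolution class in two ways gives
\begin{equation}\label{eq:count}
    k|\mathcal{C}|=v\alpha(\mathcal{C}),\quad\text{so}\quad \frac{v}{\gcd(v,k)}\ \text{ divides }\ |\mathcal{C}|.
\end{equation}
This applies in particular to $\mathcal{C}=\mathcal{Z}$, for which $\alpha(\mathcal{Z})=r$.

\subsection{Block design scheme}
Given a block design, let $w(z|x)=e^\epsilon$ if $z\in\mathcal{I}_x$, and $w(z|x)=1$ otherwise.
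The \textbf{block design scheme} \cite{park24} uses no shared randomness.
Client $i$ releases a block $Z_i$ according to
\begin{equation}
    \tilde{Q}(z|x)=\frac{w(z|x)}{(e^\epsilon-1)r+b}.
\end{equation}
The server estimates $P_X(x)$ by $(N_x/n-q)/(p-q)$, where $N_x=|\{i:Z_i\in\mathcal{I}_x\}|$, $p=\tilde{Q}(\mathcal{I}_x|x)$, and $q=\tilde{Q}(\mathcal{I}_x|x')$ for any $x'\neq x$.
The scheme of the $(v,k)$-complete block design is the \textbf{$(v,k,\epsilon)$-SS}.

As in \cite{nam23}, the following published result identifies which of these schemes are optimal.
It says nothing about resolutions or communication, and it is the only result that we quote.

\begin{theorem}[\cite{park24,ye19}]\label{thm:known}
    A block design scheme with block size $k$ has the estimation loss
    \begin{equation}\label{eq:loss}
        \frac{(v-1)^2}{nv(e^\epsilon-1)^2}\,f(k),\quad f(k):=\frac{(ke^\epsilon+v-k)^2}{k(v-k)}.
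    \end{equation}
    If $k$ minimizes $f$ on $[1:v-1]$, this loss is $(1+o(1))M_n(v,\epsilon)$ as $n\to\infty$.\footnote{Shared randomness does not change $M_n(v,\epsilon)$, because $(U_i,Y_i)$ is itself the output of an $\epsilon$-LDP mechanism without shared randomness.}
\end{theorem}

In this sense, a block design scheme \textbf{achieves the optimal PUT} exactly when $k$ lies in the set $K_{opt}(v,\epsilon)$ of minimizers of $f$.\footnote{This is the set described by thresholds in \cite[Prop.~5]{nam23}.
Indeed, $f(k)=e^{2\epsilon}\rho_k+2e^\epsilon+1/\rho_k$ with $\rho_k=k/(v-k)$.
Hence $f(k+1)-f(k)$ has the sign of $\epsilon-\frac12\ln\frac{(v-k)(v-k-1)}{k(k+1)}$, which increases with $k$.}
Following \cite{nam23}, let $k^*$ be an element of $K_{opt}(v,\epsilon)$ with the smallest value of $v/\gcd(v,k)$.
The \textbf{optimal SS} is the $(v,k^*,\epsilon)$-SS.

\section{Resolution of a Block Design Scheme}\label{sec:res}
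We now recall the construction of \cite{nam23}, naming each output by the block that it represents.

\begin{definition}
    Let $\mathcal{R}=\{\mathcal{C}_1,\ldots,\mathcal{C}_t\}$ be a resolution of a block design.
    The \textbf{resolution of the block design scheme} by $\mathcal{R}$ keeps the estimator and uses the mechanism
    \begin{equation}
        P_U(u)=\frac{|\mathcal{C}_u|}{b},\quad
        Q(z|u,x)=\frac{w(z|x)}{(e^\epsilon-1)\alpha(\mathcal{C}_u)+|\mathcal{C}_u|}
    \end{equation}
    for $u\in[1:t]$ and $z\in\mathcal{C}_u$, with $Q(z|u,x)=0$ for $z\notin\mathcal{C}_u$.
\end{definition}

The denominator of $Q$ does not depend on $x$, so the mechanism is $\epsilon$-LDP.
By \eqref{eq:count}, $\alpha(\mathcal{C}_u)/|\mathcal{C}_u|=k/v=r/b$, and hence $P_U(u)Q(z|u,x)=\tilde{Q}(z|x)$ for $z\in\mathcal{C}_u$.
Thus the released block has the same distribution as before, and the estimation loss is unchanged.
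Since $\mathcal{Y}_u=\mathcal{C}_u$,
\begin{equation}\label{eq:cost}
    C(P_U,Q)=\sum_{u=1}^t P_U(u)\log|\mathcal{C}_u|.
\end{equation}

\section{Resolution of Subset-Selection Scheme}\label{sec:SS}
\subsection{Resolution from a balanced ordering}
The theorem to be proved is the following.

\begin{theorem}[{\cite[Thm.~9]{nam23}}]\label{thm:main}
    Let $v\geq2$, $\epsilon>0$, and $m=v/\gcd(v,k^*)$.
    The optimal SS has a resolution with communication cost $\log m$ bits.
    Conversely, every resolution of a block design scheme that achieves the optimal PUT has communication cost at least $\log m$ bits.
\end{theorem}

We write an ordering of the $(v,k)$-complete block design as a $v\times b$ incidence matrix $M$, where $b=\binom{v}{k}$.
Its columns are the vectors in $\{0,1\}^v$ with $k$ ones, each occurring once.
The running count of the symbol $x$ is
\begin{equation}
    s_x(j):=\sum_{i=1}^{j}M_{xi},\quad j\in[0:b].
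\end{equation}
We call the ordering \textbf{balanced} if, for all $x,x'\in\mathcal{X}$,
\begin{equation}\label{eq:bal}
    \forall j\in[0:b],\quad |s_x(j)-s_{x'}(j)|\leq 1.
\end{equation}
A small example shows the one operation that we need.

\begin{example}
    Let $(v,k)=(4,2)$, and start from the matrix on the left:
    \begin{equation*}
        \setlength{\arraycolsep}{3.5pt}
        \begin{pmatrix}
        \mathbf{1}&\mathbf{1}&1&0&\mathbf{0}&\mathbf{0}\\
        1&0&0&1&1&0\\
        0&1&0&1&0&1\\
        \mathbf{0}&\mathbf{0}&1&0&\mathbf{1}&\mathbf{1}
        \end{pmatrix}
        \longrightarrow
        \begin{pmatrix}
        \mathbf{1}&\mathbf{0}&1&0&\mathbf{0}&\mathbf{1}\\
        1&0&0&1&1&0\\
        0&1&0&1&0&1\\
        \mathbf{0}&\mathbf{1}&1&0&\mathbf{1}&\mathbf{0}
        \end{pmatrix}.
    \end{equation*}
    Rows $1$ and $4$ differ at positions $1,2,5,6$.
    Pairing the columns that agree in the other rows gives $\{1,5\},\{2,6\}$.
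    Pairing from left to right gives $\{1,2\},\{5,6\}$.
    These pairs form the cycle $1,5,6,2$.
    Writing $(1,0)$ and $(0,1)$ alternately into the two rows along this cycle gives the matrix on the right.
    It is balanced, and its columns, taken two at a time, form a resolution.
\end{example}

\begin{lemma}\label{lem:order}
    Every complete block design has a balanced ordering.
\end{lemma}
\begin{IEEEproof}
    Choose an ordering that minimizes $\Phi=\sum_{x,j}s_x(j)^2$.
    Fix $x\neq x'$, and let $J$ be the set of positions at which rows $x$ and $x'$ differ.
    Split $J$ into pairs in two ways.
    \begin{enumerate}
        \item[(a)] Pair each position with that of the column obtained by interchanging the entries in rows $x$ and $x'$.
        This column occurs exactly once because the design is complete.
        In particular, $|J|$ is even.
        \item[(b)] Pair the first element of $J$ with the second, the third with the fourth, and so on.
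    \end{enumerate}
    Following the two pairings alternately divides $J$ into cycles of even length, where a common pair counts as a cycle of length two.
    Along each cycle, overwrite the entries in rows $x,x'$ alternately by $(1,0)$ and $(0,1)$.
    Every pair of either kind receives one of each.

    The two columns of an (a)-pair are kept or exchanged, so the result is again an ordering.
    Each (b)-pair, and each column outside $J$, now contributes equally to rows $x$ and $x'$.
    As $[1:j]$ splits at most one (b)-pair, the new ordering satisfies \eqref{eq:bal} for $x,x'$.

    The other rows and all the totals $s_x(j)+s_{x'}(j)$ are unchanged.
    Two integers with a given total have the least sum of squares exactly when they differ by at most one.
    So if the original ordering violated \eqref{eq:bal} for $x,x'$, we would have decreased $\Phi$, which is impossible.
\end{IEEEproof}

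The theorem follows by cutting a balanced ordering into pieces.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
    Take a balanced ordering of the $(v,k^*)$-complete block design, and let $\alpha=k^*/\gcd(v,k^*)$.
    By \eqref{eq:count}, $m$ divides $b$.
    For $u\in[0:b/m]$, the $v$ integers $s_x(um)$ differ pairwise by at most one, and their mean is the integer $umk^*/v=u\alpha$.
    Hence they all equal $u\alpha$.
    For $u\geq1$, the columns in positions $[(u-1)m+1:um]$ therefore have exactly $\alpha$ ones in each row, so they form a resolution class.
    These classes partition the blocks, and \eqref{eq:cost} gives the cost $\log m$.

    For the converse, a block design scheme that achieves the optimal PUT has a block size $k\in K_{opt}(v,\epsilon)$.
    By \eqref{eq:count} and the choice of $k^*$, each of its resolution classes has at least $v/\gcd(v,k)\geq m$ blocks.
    By \eqref{eq:cost}, the cost is at least $\log m$.
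\end{IEEEproof}

\subsection{Comparison with earlier proofs}
The converse above is the counting argument of \cite{nam23}.
The simplification is in the achievability part, where Lemma~\ref{lem:order} replaces Baranyai's theorem together with its proof.

The flow proofs \cite{baranyai75,brouwer79,vanlint01} first strengthen the statement so that it can be proved by induction.
In the usual version, each subset $A$ of the first $\ell$ symbols must occur $\binom{v-\ell}{k-|A|}$ times as a partial block.
One then builds a network, verifies a fractional flow, applies the integrality theorem, and checks the multiplicities again.
None of these steps occurs here.

Bryant's proof \cite{bryant16} is closer to ours, and the saving over it is accordingly smaller.
There, the (a)-pairs are the edges of a multigraph whose vertices are the classes.
The multigraph must be oriented so that the in-degree and out-degree of each vertex differ by at most one.
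Degrees can be odd, so this step has to handle paths as well as cycles.
The orientation is then translated into a new partition, and the process is repeated.
In Lemma~\ref{lem:order}, the order supplies the pairing (b), which leaves no position unpaired.
This removes the multigraph on the classes, the orientation step, and the odd case.
The standard device of minimizing a sum of squares replaces the repetition.

\begin{remark}
    The theorems of \cite{baranyai75,bryant16} also give almost regular classes of arbitrary prescribed sizes.
    Theorem~\ref{thm:main} does not need this, and we do not reprove it.
    Lemma~\ref{lem:order} instead controls all the initial segments of one list.
    When $k$ divides $v$, its statement is equivalent to Baranyai's partition into parallel classes.
    For general $k$, we are not aware of an earlier statement of it.
\end{remark}

\section{Conclusion}\label{sec:conc}
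We proved the minimum communication cost of PUT-optimal resolutions of block design schemes, for every alphabet size and privacy budget, without appealing to Baranyai's theorem.
An optimal resolution is obtained by listing the $k^*$-subsets in an order that minimizes $\Phi$ and cutting the list after every $v/\gcd(v,k^*)$ entries.

The proof also gives a procedure: from any initial order, rewriting two rows that violate \eqref{eq:bal} lowers the non-negative integer $\Phi$, so repeating this step ends in a balanced ordering.
Like the earlier proofs, it handles all the blocks and gives no formula for a single class.
Explicit constructions are known in special cases, for example when $k\in\{3,4,5,7\}$ divides $v$ \cite{chee27}.
An explicit balanced ordering would provide one for all parameters.

\begin{thebibliography}{99}
\bibitem{kasi11}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol.~40, no.~3, pp.~793--826, 2011.

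\bibitem{duchi13}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Local privacy and statistical minimax rates,'' in \emph{Proc. IEEE FOCS}, 2013, pp.~429--438.

\bibitem{ye18}
M.~Ye and A.~Barg, ``Optimal schemes for discrete distribution estimation under locally differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, pp.~5662--5676, 2018.

\bibitem{ye19}
M.~Ye and A.~Barg, ``Optimal locally private estimation under $\ell_p$ loss for $1\le p\le 2$,'' \emph{Electron. J. Stat.}, vol.~13, no.~2, pp.~4102--4120, 2019.

\bibitem{park24}
H.-Y. Park, S.-H. Nam, and S.-H. Lee, ``Exactly optimal and communication-efficient private estimation via block designs,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~5, pp.~123--134, 2024.

\bibitem{nam23}
S.-H. Nam, H.-Y. Park, and S.-H. Lee, ``Achieving the exactly optimal privacy-utility trade-off with low communication cost via shared randomness,'' arXiv:2307.03962, July 2023.

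\bibitem{baranyai75}
Zs.~Baranyai, ``On the factorization of the complete uniform hypergraph,'' in \emph{Infinite and Finite Sets, Vol.~I}. Amsterdam: North-Holland, 1975, pp.~91--108.

\bibitem{brouwer79}
A.~E. Brouwer and A.~Schrijver, ``Uniform hypergraphs,'' in \emph{Packing and Covering in Combinatorics}, Math. Centre Tracts, no.~106, 1979, pp.~39--73.

\bibitem{vanlint01}
J.~H. van Lint and R.~M. Wilson, \emph{A Course in Combinatorics}, 2nd~ed. Cambridge Univ. Press, 2001.

\bibitem{bryant16}
D.~Bryant, ``On almost-regular edge colourings of hypergraphs,'' \emph{Electron. J. Combin.}, vol.~23, no.~4, Paper~P4.7, 2016.

\bibitem{spencer94}
J.~Spencer, \emph{Ten Lectures on the Probabilistic Method}, 2nd~ed. Philadelphia: SIAM, 1994.

\bibitem{chee27}
Y.~M. Chee and T.~Etzion, ``Efficient Baranyai partitions via orbit lifting,'' arXiv:2612.43140.
\end{thebibliography}

\end{document}
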